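# A GENERALISED QUASI-VARIATIONAL INEQUALITY WITH FEW TEST DIRECTIONS

Claude

*Autonomous unpublished manuscript*

In the existence theorem of Cubiotti and Yuan for generalised quasi-variational inequalities in $\mathbf R^n$, the only regularity required of the operator $\Phi$ is that $\{x:\inf_{z\in\Phi(x)}\langle z,w\rangle\le0\}$ be closed for each test direction $w$. We determine how many directions are needed. Let $n\ge2$, let the values of $\Phi$ have dimension at most $k$, and put $d=\min\{k+1,n-1\}$. The theorem remains true for a set $W$ of test directions exactly when $W$ meets every nonempty intersection of $d+1$ open linear half-spaces. For $0<\varepsilon\le1/5$, the least number of directions that guarantees a solution with relative error $\varepsilon$ lies between

$$n(c/\varepsilon)^d\quad\text{and}\quad n(C/\varepsilon)^d,$$

where $c$ and $C$ are positive absolute constants.

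## 1. Introduction

Let $X\subseteq\mathbf R^n$ be closed and convex, and let $\Gamma:X\to2^X$ and $\Phi:X\to2^{\mathbf R^n}$ be multifunctions. A solution of the *generalised quasi-variational inequality* $\mathrm{GQVI}(X,\Gamma,\Phi)$ is a pair $(\hat x,\hat z)$ with

$$\hat x\in\Gamma(\hat x),\quad \hat z\in\Phi(\hat x)\quad\text{and}\quad\langle\hat z,\hat x-y\rangle\le0\quad\text{for all } y\in\Gamma(\hat x).$$

The existence theorem of Chan and Pang [4] requires both multifunctions to be upper semicontinuous. Cubiotti [5] replaced this requirement on $\Phi$ by a condition going back to Ricceri [15] (see also Yen [20]). Cubiotti and Yuan then removed it from $\Gamma$ as well.

**Theorem 1.1.** [7, Theorem 1.3]. *Let $X,\Gamma,\Phi$ be as above, and let $K\subseteq X$ be nonempty and compact. Then $\mathrm{GQVI}(X,\Gamma,\Phi)$ has a solution provided that:*

- (i) *$\Phi$ has nonempty compact values, which are convex at the fixed points of $\Gamma$;*
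- (ii) *$\{x\in X:\inf_{z\in\Phi(x)}\langle z,w\rangle\le0\}$ is closed for every $w\in X-X$;*
- (iii) *$\Gamma$ is lower semicontinuous and convex-valued, and its set of fixed points is closed;*
- (iv) *every value of $\Gamma$ meets $K$;*
- (v) *whenever $x\in\Gamma(x)\setminus K$ and $z\in\Phi(x)$, some $y\in\Gamma(x)\cap K$ satisfies $\langle z,x-y\rangle\ge0$.*

Later work treats infinite-dimensional spaces and quasi-equilibrium problems (see, for instance, [3, 6]). Here we stay in $\mathbf R^n$, with $n\ge2$, and examine assumption (ii). If $X$ has an interior point, (ii) imposes one condition for each point of the unit sphere $S$ of $\mathbf R^n$. This suggests the following question.

**Problem.** How small can a set $W\subseteq S$ be if Theorem 1.1 is to hold, exactly or approximately, with (ii) replaced by the assumption

(ii)$_W$ $\quad\{x\in X:\inf_{z\in\Phi(x)}\langle z,w\rangle\le0\}$ is closed for every $w\in W$ ?

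The answer is governed by the dimension of the values of $\Phi$. Throughout the paper, $k$ is an integer with $0\le k\le n$, and

$$d=\min\{k+1,\;n-1\}.$$

By a *$(W,k)$-problem* we mean a problem $\mathrm{GQVI}(X,\Gamma,\Phi)$ which satisfies (i), (ii)$_W$ and (iii)–(v) for some $K$, and in which $\dim\Phi(x)\le k$ at the fixed points of $\Gamma$. Thus $k=0$ covers single-valued operators, while $k=n$ is no restriction. For exact solutions we have the following result.

**Theorem 1.2.** *Let $W\subseteq S$. Every $(W,k)$-problem has a solution if and only if $W$ meets every nonempty set of the form*

$$\{w\in\mathbf R^n:\langle z_0,w\rangle>0,\ \dots,\ \langle z_d,w\rangle>0\}. \tag{1}$$

*In that case the $d$-dimensional Hausdorff measure of $\overline W$ is at least that of a $d$-dimensional unit sphere. This bound is attained.*

In particular, no finite set of directions is enough. Finite sets do yield approximate solutions. We call $(\hat x,\hat z)$ an *$\varepsilon$-solution* if $\hat x\in\Gamma(\hat x)$, $\hat z\in\Phi(\hat x)$ and

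$$\langle\hat z,\hat x-y\rangle\le\varepsilon\,\|\hat x-y\|\max_{z\in\Phi(\hat x)}\|z\|\quad\text{for all }y\in\Gamma(\hat x).$$

The error has to be relative, since the assumptions are unchanged when $\Phi$ is multiplied by a positive function. Let $N(n,k,\varepsilon)$ be the least cardinality of a set $W\subseteq S$ such that every $(W,k)$-problem has an $\varepsilon$-solution. Our main result determines this number in all three parameters at once, up to an absolute factor in $\varepsilon$.

**Theorem 1.3.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $0\le k\le n$ and $0<\varepsilon\le1/5$,*

$$n\Big(\frac c\varepsilon\Big)^{d}\le N(n,k,\varepsilon)\le n\Big(\frac C\varepsilon\Big)^{d}.$$

*The lower bound holds even if one considers only problems in which $X$ is a compact solid cylinder, $\Gamma\equiv X$, and $\Phi$ takes just two values.*

So single-valued operators need about $n/\varepsilon$ directions, and each further dimension of the values, up to $n-2$, raises the power of $1/\varepsilon$ by one.

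We know of no earlier work on the Problem itself. The geometric question to which we reduce it has two close relatives.

For $d=1$ it concerns the spherical dispersion of Rote and Tichy [17], that is, the number of points needed to meet every intersection of two open hemispheres of normalised measure at least $\delta$. Prochno and Rudolf [14], who allow intersections of two arbitrary caps, obtained bounds of order $n+1/\delta$ and $(n/\delta)\log(1/\delta)$. For hemispheres we obtain the order $n/\delta$ when $\delta\le1/4$. In this case a lower bound of the same order can also be had by counting the cells of a hyperplane arrangement, as in [13].

For general $d$ it is a real, metric analogue of the question of the size of strong blocking sets over a finite field $\mathbf F$, where the order is $n|\mathbf F|^d$ for fixed $d$ (see [1]). The idea of building such sets from a few subspaces comes from that theory [8]. Our lower bound uses Šidák's inequality in the manner of Gluskin [10].

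## 2. Preliminaries

We write $B_r$ for the closed ball of radius $r$ about the origin, $P_G$ for the orthogonal projection onto a subspace $G$, and $\operatorname{cone}(E)$ for the convex cone generated by $E$, with $\operatorname{cone}(\emptyset)=\{0\}$. Matrices carry the operator norm. The $d$-dimensional Hausdorff measure is $\mathcal H^d$, and $\sigma_d$ is its value on a $d$-dimensional unit sphere. For a nonempty compact set $Z\subseteq\mathbf R^n$ we put

$$h_Z(v)=\min_{z\in Z}\langle z,v\rangle,\qquad \mu(Z)=\max_{z\in Z}\|z\|,\qquad W_Z=\{w\in W:h_Z(w)>0\}.$$

A random vector or matrix is *standard Gaussian* if its entries are independent standard normal variables. We shall use the following known facts.

- (a) If $\Gamma$ is lower semicontinuous and its values are convex and meet the interior of $B_r$, then $x\mapsto\Gamma(x)\cap B_r$ is lower semicontinuous [7, Proposition 2.1].
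- (b) A standard Gaussian $l\times m$ matrix $T$ satisfies $\mathbf E\|T\|\le\sqrt l+\sqrt m$ [19, Theorem 7.3.1].
- (c) A standard Gaussian vector $y\in\mathbf R^m$ satisfies $\mathbf P(\|y\|\le s\sqrt m)\le(s\sqrt e)^m$ for $s>0$. Indeed, its density is at most $(2\pi)^{-m/2}$, and the unit ball has volume $\omega_m\le(2\pi e/m)^{m/2}$.
- (d) Centred jointly normal variables $\xi_1,\dots,\xi_N$ satisfy $\mathbf P(|\xi_i|\le t_i\text{ for all }i)\ge\prod_i\mathbf P(|\xi_i|\le t_i)$ (Šidák [18]).
- (e) Let $(E_a)_{a\in\mathbf R^l}$ be subsets of $\mathbf R^m$ such that the relation $x\in E_a$ is given by $s$ polynomial inequalities in $(a,x)$ of degree at most $D$. Fix a Borel probability measure on $\mathbf R^m$ and $\beta\in(0,1)$. Then some set of at most
$$C_0\,l\log(8eDs)\,\beta^{-1}\log(2/\beta)$$
points meets every $E_a$ of measure at least $\beta$, where $C_0$ is absolute. This is the $\varepsilon$-net theorem [2, 12], combined with the bound $2l\log_2(8eDs)$ for the Vapnik–Chervonenkis dimension of the family [11].
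- (f) If $E\subseteq S$ is compact, the mean of $\operatorname{card}(E\cap G^\perp)$ over all $d$-dimensional subspaces $G$ is at most $2\mathcal H^d(E)/\sigma_d$. This is the spherical Crofton formula, combined with the structure theorem for sets of finite measure [9, 3.2.48 and 3.3.13].

For a $d$-dimensional subspace $G$, a unit vector $u\in G^\perp$ and $\theta>0$, let

$$\Lambda(G,u,\theta)=\{w\in\mathbf R^n:\|P_Gw\|<\theta\langle u,w\rangle\}.$$

We say that $W\subseteq S$ is *$\theta$-dense* if it meets $\Lambda(G,u,\theta)$ for all such $G$ and $u$. Equivalently, the projection of $W$ onto any $(d+1)$-dimensional subspace comes within an angle less than $\arctan\theta$ of every direction in that subspace.

**Proposition 2.1.** *Let $W$ be $\theta$-dense, and let $Z$ be a nonempty compact set whose affine hull has dimension at most $k$. Then*

$$\{v\in\mathbf R^n:h_Z(v)>4\theta\mu(Z)\|v\|\}\subseteq\operatorname{int}\operatorname{cone}(W_Z).$$

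PROOF: The set on the left is open, and a convex subset of $\mathbf R^n$ has the same interior as its closure. So it suffices to show that each $v$ in this set belongs to the closure of $\operatorname{cone}(W_Z)$. By scaling we may take $\mu(Z)=\|v\|=1$, and then $4\theta<1$.

Suppose that $v$ is not in that closure. Then there is $p\in S$ with $\langle p,v\rangle<0$ and $\langle p,w\rangle\ge0$ for all $w\in W_Z$. The span of $Z\cup\{p\}$ has dimension at most $\min\{k+2,n\}=d+1$. Let $F$ be a $(d+1)$-dimensional subspace containing it, and put $v'=P_Fv-2\theta p$. We have

$$\langle z,v'\rangle>2\theta\quad(z\in Z),\qquad\langle p,v'\rangle<-2\theta,\qquad0<\|v'\|<2.$$

Hence $u=v'/\|v'\|$ satisfies $\langle z,u\rangle>\theta$ on $Z$ and $\langle p,u\rangle<-\theta$.

Choose $w\in W\cap\Lambda(F\cap u^\perp,u,\theta)$. Then $P_Fw$ is a positive multiple of $u+a$ for some $a$ with $\|a\|<\theta$. Therefore $\langle z,w\rangle>0$ on $Z$, so that $w\in W_Z$, while $\langle p,w\rangle<0$. This contradicts the choice of $p$. ∎

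## 3. Results

Theorems 1.2 and 1.3 rest on the following equivalence between solvability and density.

**Theorem 3.1.** *Let $W\subseteq S$ and $0<\theta\le1$.*

- (A) *If $W$ is $\theta$-dense, then every $(W,k)$-problem has a $12\theta$-solution. If $W$ is $\theta'$-dense for all $\theta'>0$, then every $(W,k)$-problem has a solution.*
- (B) *If $W$ is not $\theta$-dense, then there is a $(W,k)$-problem with no $(\theta/5)$-solution, in which $X$ is a compact solid cylinder, $\Gamma\equiv X$, and $\Phi$ takes two values.*

We postpone the proof, and first find the size of the smallest $\theta$-dense sets.

**Theorem 3.2.** *Let $1\le d\le n-1$ and $0<\theta\le1$.*

- (A) *Every $\theta$-dense set has at least $\frac n{48}(28\theta)^{-d}$ points.*
- (B) *Some $\theta$-dense set has at most $n(C_1/\theta)^d$ points, where $C_1$ is absolute.*

PROOF: (A) Let $W$ be $\theta$-dense, with $N<\infty$ points. We choose $G$ at random, and only afterwards look for a vector $u$ such that $\Lambda(G,u,\theta)$ misses $W$. This second choice produces the factor $n$.

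Let $T$ be a standard Gaussian $d\times n$ matrix and $G$ its row space, which almost surely has dimension $d$. For each $w\in S$, the vector $Tw$ is standard Gaussian in $\mathbf R^d$. By (b) and Markov's inequality, $\|T\|\le6\sqrt n$ with probability at least $2/3$. In that event

$$\|Tw\|\le6\sqrt n\,\|P_Gw\|\quad\text{for all }w\in\mathbf R^n. \tag{2}$$

*Case 1: $d\le n/2$.* Put $m=n-d$ and $\delta=26\theta$, and suppose that $N\le\frac n{48}\delta^{-d}$. Let $\psi(t)=-\log\mathbf P(|\xi|\le t)$, where $\xi$ is standard normal.

For $0<t\le1$ we have $\mathbf P(|\xi|\le t)\ge t/e$, so $\psi(t)\le1+\log(1/t)$. For $t\ge1$ we have $\mathbf P(|\xi|>t)\le\min\{1/2,e^{-t^2/2}\}$, so $\psi(t)\le2e^{-t^2/2}$. Since $\omega_d\le2^d\le(2\pi)^{d/2}$, it follows that

$$\int_{\mathbf R^d}\psi(\|x\|)\,dx\le\Big(1+\frac1d\Big)\omega_d+2(2\pi)^{d/2}\le4(2\pi)^{d/2}.$$

The density of $Tw$ is at most $(2\pi)^{-d/2}$. Hence $\mathbf E\,\psi(\|Tw\|/\delta)\le4\delta^d$ for every $w\in W$. By Markov's inequality, with probability at least $2/3$,

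$$\sum_{w\in W}\psi(\|Tw\|/\delta)\le12N\delta^d\le\frac n4\le\frac m2. \tag{3}$$

Fix a matrix $T$ of rank $d$ satisfying (2) and (3), and let $y$ be a standard Gaussian vector in the $m$-dimensional space $G^\perp$. Each $\langle y,w\rangle$ with $w\in W$ has variance at most $1$. So (d) and (3) give

$$\mathbf P\big(\delta|\langle y,w\rangle|\le\|Tw\|\text{ for all }w\in W\big)\ge e^{-m/2}.$$

On the other hand, (c) gives $\mathbf P(\|y\|\le\sqrt m/3)\le(e/9)^{m/2}<e^{-m/2}$. Thus there is $y\in G^\perp$ such that $\|y\|>\sqrt m/3\ge\sqrt n/(3\sqrt2)$ and $\delta|\langle y,w\rangle|\le\|Tw\|$ on $W$. With $u=y/\|y\|$, inequality (2) yields

$$\|P_Gw\|\ge\frac{\delta}{18\sqrt2}\,|\langle u,w\rangle|\ge\theta\langle u,w\rangle\quad\text{for all }w\in W.$$

This contradicts $\theta$-density. Hence $N>\frac n{48}(26\theta)^{-d}$.

*Case 2: $d>n/2$.* By (c), for each $w\in W$,

$$\mathbf P(\|Tw\|\le6\theta\sqrt n)\le(6\theta\sqrt{2e})^d\le(14\theta)^d.$$

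If $N(14\theta)^d\le1/2$, then some $T$ of rank $d$ satisfies both (2) and $\|Tw\|>6\theta\sqrt n$ for all $w\in W$. Then $\|P_Gw\|>\theta$ on $W$, so $W$ misses $\Lambda(G,u,\theta)$ for every unit vector $u\in G^\perp$. This is impossible. As $2^d\ge2d>n$, we obtain

$$N>\tfrac12(14\theta)^{-d}\ge\tfrac n2(28\theta)^{-d}.$$

(B) Put $q=d+1$. We shall map one net of the unit sphere of $\mathbf R^q$ into $\mathbf R^n$ by a list of matrices which does not depend on $\theta$.

For a $q\times n$ matrix $M$ and an $n\times q$ matrix $A$, write $R=MA$. Let $b$ be the first row of $R$, and let $R'$ consist of the other $d$ rows. Denote by $E_M$ the set of those $A$ for which

$$\|R\|<8\sqrt q\quad\text{and}\quad(\det R)^2>q\det(R'R'^{\top}). \tag{4}$$

The first condition says that the $q$ leading principal minors of $64qI-R^\top R$ are positive. So (4) consists of $q+1$ polynomial inequalities in $(M,A)$ of degree at most $4q$. Note also that, if $R'$ has rank $d$ and $v$ is a unit vector in its kernel, then

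$$(\det R)^2=\langle b,v\rangle^2\det(R'R'^\top). \tag{5}$$

Suppose that $M$ has orthonormal rows and $A$ is standard Gaussian. Then $R$ is standard Gaussian. By (b), $\|R'\|\le4\sqrt q$ with probability at least $1/2$. Conditionally on $R'$, the events

$$\sqrt q<|\langle b,v\rangle|<2\sqrt q\qquad\text{and}\qquad\|b-\langle b,v\rangle v\|\le2\sqrt q$$

are independent. The first has probability at least $2\sqrt q\,(2\pi)^{-1/2}e^{-2q}\ge e^{-2q}$, and the second has probability at least $1/2$ by Markov's inequality. In view of (5), these three events together imply (4). Thus $E_M$ has Gaussian measure at least $\beta=e^{-2q}/4$.

Apply (e) with $l=qn$, $s=q+1$ and $D=4q$. Since $q\le2d$, we obtain a set $\mathcal A$ of at most $nC_2^d$ matrices, with $C_2$ absolute, which meets $E_M$ for every $M$ with orthonormal rows.

Let $\eta=\theta/16$, and let $V$ be a maximal $\eta$-separated subset of the unit sphere of $\mathbf R^q$. The open balls of radius $\eta/2$ about its points are disjoint and lie in the shell with radii $1\pm\eta/2$. Comparing volumes, we get

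$$\operatorname{card}V\le2q(1+2/\eta)^d\le2q(33/\theta)^d.$$

Consequently the set

$$W=\{Av'/\|Av'\|:A\in\mathcal A,\ v'\in V,\ Av'\ne0\}$$

has at most $n(C_1/\theta)^d$ points.

It remains to check that $W$ is $\theta$-dense. Given $G$ and $u$, let the rows of $M$ be $u$ followed by an orthonormal basis of $G$, and take $A\in\mathcal A\cap E_M$. By (4), $R$ is invertible. By (4) and (5), the kernel of $R'$ contains a unit vector $v$ with $\langle b,v\rangle>\sqrt q$. Choose $v'\in V$ with $\|v'-v\|\le\eta$. Then

$$\langle u,Av'\rangle=\langle b,v'\rangle>\sqrt q-8\eta\sqrt q\ge\frac{\sqrt q}2,\qquad\|P_GAv'\|=\|R'(v'-v)\|\le\frac{\theta\sqrt q}2.$$

So $Av'\in\Lambda(G,u,\theta)$, and $W$ meets this cone. ∎

PROOF OF THEOREM 3.1: (A) Put $\alpha=4\theta$ under the first hypothesis and $\alpha=0$ under the second. Given a $(W,k)$-problem, we must find a $3\alpha$-solution. For $x\in X$ define

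$$\Omega(x)=\operatorname{int}\operatorname{cone}(W_{\Phi(x)}),\qquad\Psi(x)=\operatorname{conv}\{p\in S:\langle p,w\rangle\ge0\text{ for all }w\in W_{\Phi(x)}\}.$$

The set $\Psi(x)$ is compact and convex. It is also nonempty: it equals $B_1$ if $W_{\Phi(x)}=\emptyset$, and otherwise it contains $z/\|z\|$ for each $z\in\Phi(x)$. By the separation theorem,

$$h_{\Psi(x)}(v)>0\iff v\in\Omega(x). \tag{6}$$

If $v\in\Omega(x)$, then $v$ is interior to a simplex with vertices in $\operatorname{cone}(W_{\Phi(x)})$. Hence $v$ is interior to the cone generated by finitely many points of $W_{\Phi(x)}$. By (ii)$_W$, these points belong to $W_{\Phi(x')}$ for all $x'\in X$ near $x$. So $\{x\in X:v\in\Omega(x)\}$ is open in $X$ for every $v\in\mathbf R^n$. By (6), $\Psi$ satisfies the full assumption (ii).

Choose $\rho>0$ with $K\subseteq B_\rho$, and let $r=3\rho$. By (a), Theorem 1.1 applies to $X\cap B_r$, the multifunction $x\mapsto\Gamma(x)\cap B_r$ and $\Psi$, with $X\cap B_r$ as the compact set. In view of (6), it gives $\hat x\in\Gamma(\hat x)\cap B_r$ such that $\hat x-y\notin\Omega(\hat x)$ for all $y\in\Gamma(\hat x)\cap B_r$.

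Put $Z=\Phi(\hat x)$ and $\mu=\mu(Z)$. The set $Z$ is convex and has dimension at most $k$. By Proposition 2.1 (used for all $\theta'>0$ when $\alpha=0$),

$$h_{Z+\alpha\mu B_1}(\hat x-y)=h_Z(\hat x-y)-\alpha\mu\|\hat x-y\|\le0$$

for all $y\in\Gamma(\hat x)\cap B_r$, and hence for all $y$ in the closure of this set. The minimax theorem now provides $\hat z\in Z$ and a vector $a$ with $\|a\|\le\alpha\mu$ such that

$$\langle\hat z+a,\hat x-y\rangle\le0\quad\text{for all }y\in\Gamma(\hat x)\cap B_r.$$

Since $\Gamma(\hat x)$ meets the interior of $B_r$, the normal cone to $\Gamma(\hat x)\cap B_r$ at $\hat x$ is the sum of the normal cones to the two sets [16, Corollary 23.8.1]. So there is $\lambda\ge0$, with $\lambda=0$ unless $\|\hat x\|=r$, such that

$$\langle\hat z+a+\lambda\hat x,\hat x-y\rangle\le0\quad\text{for all }y\in\Gamma(\hat x). \tag{7}$$

If $\|\hat x\|=r$, assumption (v) gives $y_0\in\Gamma(\hat x)\cap B_\rho$ with $\langle\hat z,\hat x-y_0\rangle\ge0$. By (7),

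$$\lambda r(r-\rho)\le\lambda\langle\hat x,\hat x-y_0\rangle\le-\langle a,\hat x-y_0\rangle\le\alpha\mu(r+\rho),$$

that is, $\lambda r\le2\alpha\mu$. In every case, therefore, $\|a+\lambda\hat x\|\le3\alpha\mu$. Now (7) shows that $(\hat x,\hat z)$ is a $3\alpha$-solution.

(B) Let $W$ miss $\Lambda(G,u,\theta)$. Choose a unit vector $g\in G$, and put $G'=G\cap g^\perp$, $t=\theta/3$ and

$$Z=g+tu+(G'\cap B_1),\qquad X=\{x:|\langle u,x\rangle|\le1,\ \|P_{u^\perp}x\|\le1\}.$$

Take $K=X$, $\Gamma\equiv X$ and

$$\Phi(x)=\begin{cases}Z&\text{if }\langle u,x\rangle\ge0,\\ \{g-tu\}&\text{if }\langle u,x\rangle<0.\end{cases}$$

Assumptions (i) and (iii)–(v) hold, and $\dim Z=d-1\le k$.

To verify (ii)$_W$, suppose that some $w\in W$ satisfies both

$$h_Z(w)=\langle g,w\rangle+t\langle u,w\rangle-\|P_{G'}w\|>0\quad\text{and}\quad\langle g-tu,w\rangle\le0.$$

Then $|\langle g,w\rangle|\le t\langle u,w\rangle$ and $\|P_{G'}w\|<2t\langle u,w\rangle$. Adding, we get $\|P_Gw\|<\theta\langle u,w\rangle$, which is excluded. Hence, for each $w\in W$, the set in (ii)$_W$ is $\emptyset$, $X$ or $\{x\in X:\langle u,x\rangle\ge0\}$. All three are closed.

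Finally, let $x\in X$ and $z\in\Phi(x)$. Put $y=x-u$ if $\langle u,x\rangle\ge0$, and $y=x+u$ otherwise. Then $y\in X$ and $\|x-y\|=1$. As $\mu(\Phi(x))\le\sqrt{2+t^2}<3/2$, we have

$$\langle z,x-y\rangle=\frac\theta3>\frac\theta5\,\mu(\Phi(x))\,\|x-y\|.$$

So there is no $(\theta/5)$-solution. ∎

PROOF OF THEOREM 1.3: For the upper bound, combine Theorem 3.2(B) and Theorem 3.1(A) with $\theta=\varepsilon/12$.

For the lower bound, suppose that all $(W,k)$-problems of the special form in the statement have $\varepsilon$-solutions. By Theorem 3.1(B), $W$ is $5\varepsilon$-dense. By Theorem 3.2(A), it has at least $\frac n{48}(140\varepsilon)^{-d}$ points. ∎

PROOF OF THEOREM 1.2: By Theorem 3.1, every $(W,k)$-problem has a solution if and only if $W$ meets all the cones $\Lambda(G,u,\theta)$. We compare these cones with the sets (1).

Let $v$ belong to a set (1). Take a $(d+1)$-dimensional subspace $F$ containing $z_0,\dots,z_d$, and put $u=P_Fv/\|P_Fv\|$. Then $\langle z_i,u\rangle>0$ for all $i$, so the set (1) contains $\Lambda(F\cap u^\perp,u,\theta)$ for small $\theta$.

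Conversely, given $G$, $u$ and $\theta$, put $F=G+\mathbf Ru$. The set $\Lambda(G,u,\theta)\cap F$ is a nonempty open convex cone in $F$, so it contains a basis of $F$. If $z_0,\dots,z_d\in F$ is the dual basis, then the set (1) is nonempty and lies in $\Lambda(G,u,\theta)$. This proves the criterion.

Now let $W$ satisfy the criterion, and let $G$ be a $d$-dimensional subspace. For a unit vector $u\in G^\perp$, choose $w_j\in W\cap\Lambda(G,u,1/j)$. A cluster point $w$ of $(w_j)$ lies in $\overline W\cap G^\perp$ and satisfies $\langle u,w\rangle\ge0$. Repeating the argument with $-w$ in place of $u$ gives a second point of $\overline W\cap G^\perp$. By (f), $\mathcal H^d(\overline W)\ge\sigma_d$.

To attain this bound, fix a $(d+1)$-dimensional subspace $L$. For $j\ge1$ let $S_j=\{w\in S:\operatorname{dist}(w,L)\le1/j\}$, and let $D_j$ be a finite subset of $S_j$ that comes within $1/j^2$ of every point of $S_j$. The set

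$$W=(S\cap L)\cup\bigcup_{j\ge1}D_j$$

is closed, and $\mathcal H^d(W)=\sigma_d$. Consider a cone $\Lambda(G,u,\theta)$, and put $F=G+\mathbf Ru$.

If $P_F$ is injective on $L$, then $P_F(L)=F$, and $S\cap L$ meets the cone. Otherwise there is a unit vector $v\in L\cap F^\perp$. The point $\sqrt{1-j^{-2}}\,v+u/j$ belongs to $S_j$, so it lies within $j^{-2}$ of some $w\in D_j$. Then $\|P_Gw\|\le j^{-2}$ and $\langle u,w\rangle\ge j^{-1}-j^{-2}$. Hence $w\in\Lambda(G,u,\theta)$ for large $j$. ∎

**Remark 3.3.** (i) Suppose that $W$ satisfies the criterion of Theorem 1.2 and that all values of $\Phi$ have affine dimension at most $k$. Proposition 2.1 then gives $\Omega(x)=\{v:h_{\Phi(x)}(v)>0\}$, so (ii)$_W$ implies (ii). For such operators, deleting directions from (ii) therefore never enlarges the scope of Theorem 1.1: either the deleted conditions follow from the remaining ones, or the theorem becomes false.

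(ii) An explicit set satisfying the criterion consists of the unit vectors with at most $d+1$ nonzero coordinates. Indeed, if $\dim F=d+1$, then $P_F$ maps some $(d+1)$-dimensional coordinate subspace onto $F$.

(iii) Theorem 1.2 and the bounds of Theorem 1.3 are unchanged if $X$ is any closed convex set with an interior point, fixed in advance. In the proof of Theorem 3.1(B), translate so that $0\in\operatorname{int}X$, let $K\subseteq X$ be a small positive multiple of the cylinder, take $\Gamma\equiv K$, and keep the formula for $\Phi$.

(iv) For $d=1$, the sets $S\cap\Lambda(G,u,\theta)$ are exactly the intersections of two open hemispheres that have normalised measure $(\arctan\theta)/\pi$. By Theorem 3.2, the least number of points meeting every intersection of two open hemispheres of normalised measure at least $\delta$ is of order $n/\delta$, uniformly in $n\ge2$ and $0<\delta\le1/4$.
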